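# Learning Arbitrary Classification Problems by Coarse Gradient Method: An Exact Criterion for the Straight-Through Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network with quantized activations has a piecewise constant loss. It is therefore trained with a coarse gradient, in which a straight-through estimator (STE) replaces the derivative of the quantizer. We determine which STEs can learn every classification problem, for wide two-layer networks in the kernel regime with a frozen output layer. The answer is one inequality: the average of the STE over the quantization thresholds must exceed the average of its two limits at infinity. When it holds, we construct a data-independent, heavy-tailed initialization from which the coarse gradient method is Bayes consistent. With a tuned scale, the method attains the minimax rate of nonparametric classification, at polynomial width for the usual STEs. Under a slightly stronger inequality, a network of fixed width learns any disjoint compact classes perfectly, and its weights converge. When the inequality fails, no isotropic initialization is consistent for all distributions. Heavy tails are also necessary: with the usual STEs, every isotropic initialization of finite variance fails on an XOR problem.

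## 1. Introduction

Quantizing activations makes inference cheap, but it leaves training without a gradient. The common remedy keeps the staircase $\sigma$ in the forward pass and uses a proxy $g'$ for $\sigma'$ in the backward pass [3]. Many proxies are in use [4, 9], and experiments suggest that their shape matters little [22].

Long, Yin and Xin [14] gave theoretical support to this observation. They proved that a whole class of monotone STEs leads to perfect classification, provided that the classes lie in orthogonal subspaces and the iterates stay bounded. Orthogonality is central to their argument, because it stops the classes from interacting. We take up the question behind their theorem: *which STEs work when nothing is assumed about the geometry of the classes or the noise in the labels?*

### 1.1. Related Works

Yin et al. [20] and Jeong, Xin and Yin [11] analyzed STEs for Gaussian inputs and a planted network. Ying [21] proved generalization bounds for the identity STE, in a setting where the trained classifier is linear. Eamaz [7] showed that wide deep rounded networks fit a finite training set exactly. That proof uses a trained output layer, which can fit the data on the initial features. Here, as in [14], the output layer is frozen, so all learning passes through the STE.

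The closest works extend the neural tangent kernel [10, 5] to STEs. The resulting kernel is not a Gram kernel, and it need not be positive definite. Eilers, Memmesheimer and Goedeke [8] assume that its symmetric part is positive definite on the training set. Eamaz [6] derives such a kernel by counting threshold crossings, proves convergence assuming diagonal stability, and gives data on which the loss grows. We determine when positivity can be secured on all data at once.

Several of our tools are borrowed. The approximation in Section 5 and the failure test in Section 6 have counterparts, for another model, in [6]. Uniform random offsets produce shift-invariant kernels in [16], also for mismatched pairs of features [17]. Radial positive definite functions are related to Gaussian mixtures in [18]. The potential arguments in Section 7 are those of Novikoff [15] and Zinkevich [24]; see [12] for their use with ReLU networks.

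### 1.2. Main Contributions

Let $\sigma$ jump by $\kappa_l>0$ at the threshold $a_l$, and set
$$
\Delta=\sum_l\kappa_l\left[\frac{g'(a_l+)+g'(a_l-)}2-\frac{g'(+\infty)+g'(-\infty)}2\right],\qquad
J=\frac12\sum_l\kappa_l\,|g'(a_l+)-g'(a_l-)| .
$$

- If $\Delta>0$, a suitable mixture of initial weight scales makes the coarse gradient method Bayes consistent and, after tuning, minimax optimal.
- If $\Delta>J$, it classifies arbitrary disjoint compact classes perfectly. Boundedness of the weights is a conclusion. This covers all three STEs of [14] from two bits on.
- If $\Delta\le0$, every isotropic initialization fails on some separable problem. Some monotone STEs are of this kind.
- For the ReLU, clipped ReLU, log-tailed ReLU and hard tanh STEs, initial weights with tails of order $u^{-2}$ can learn every problem, and weights with tails $o(u^{-2})$ cannot.

### 1.3. Notations

| Symbol | Definition |
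|---|---|
| $[n]$ | $\{1,\dots,n\}$ |
| $\mathbb B_R$, $X$ | closed ball of radius $R$ in $\mathbb R^d$, and $X=\sqrt{1+R^2}$ |
| $\bar x$ | the augmented input $(x,1)$ |
| $z$ | a standard Gaussian vector in $\mathbb R^d$ |
| $\mathcal H_K$, $\Vert\cdot\Vert_K$ | reproducing kernel Hilbert space of $K$; squared norms of vector-valued functions are summed over components |

## 2. Problem Setup

### 2.1. Data Assumptions

Inputs lie in $\mathbb B_R\subset\mathbb R^d$ with $d\ge2$, and labels lie in $[n]$. A *run* uses a probability measure $P_t$ on $\mathbb B_R\times[n]$ at step $t=0,1,\dots$. Taking $P_t=\mathcal D$ gives the population method of [14], and point masses give online training. The measures may be chosen by an adversary who sees the weights. For $n=2$ we also code the labels $1,2$ as $+1,-1$.

### 2.2. Network Architecture

We use the network of [14], with a bias added. Each class has $k$ hidden neurons with parameters $\theta_{ij}=(w_{ij},b_{ij})$, and
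$$
o_i(x)=v\sum_{j=1}^k\sigma(\langle\theta_{ij},\bar x\rangle),\qquad \sigma(h)=\sum_{l=1}^q\kappa_l\mathbf 1\{h>a_l\}.
$$
The output weight $v>0$ is not trained. The quantized ReLU of [14] has $a_l=l-1$, $\kappa_l=1$ and $q=2^{\text{bits}}-1$.

The loss $\ell(o,y)$ is either the hinge loss $\max\{0,1-o_y+\max_{i\ne y}o_i\}$ or the cross-entropy. Let $e_t(x,y)\in\mathbb R^n$ be its negative subgradient at the current output $o^t(x)$. For the hinge loss, $e_t=0$ if the loss is zero. Otherwise $e_t$ has entry $1$ at $y$ and $-1$ at the first strongest rival. For both losses,
$$
\sum_ie_{t,i}=0,\qquad \sum_i|e_{t,i}|\le2|e_t|_\infty\le2 .
$$
Put $m_t=\mathbb E_{P_t}|e_t|_\infty$. For the hinge loss, $m_t$ is the probability of a margin violation, so it bounds the classification error under $P_t$.

### 2.3. Coarse Gradient Methods

The iteration is
$$
\theta_{ij}^{t+1}=\theta_{ij}^t+\eta v\,\mathbb E_{(x,y)\sim P_t}\big[e_{t,i}(x,y)\,g'(\langle\theta^t_{ij},\bar x\rangle)\,\bar x\big].\tag{2.1}
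$$
The following two assumptions are in force throughout.

**Assumption 1.** The function $g'$ has bounded variation, $g'(\pm\infty)\ge0$, and each $g'(a_l)$ lies between the one-sided limits at $a_l$.

We call the STE *tame* if, for some $c>0$, the variation of $g'$ on each of $(a_l-u,a_l)$, $(a_l,a_l+u)$, $(-\infty,-1/u)$ and $(1/u,\infty)$ is $O(u^c)$ as $u\to0$.

**Assumption 2.** The neurons are initialized independently. The weight $w$ has a rotation-invariant law $\pi$ with no atom at $0$. The bias is independent of $w$ and uniform on $[-B,B]$. For an effective step size $\lambda>0$,
$$
v=k^{-3/4},\qquad B=k^{1/8},\qquad \eta=2\lambda k^{5/8},\qquad\text{so that}\quad \frac{\eta kv^2}{2B}=\lambda .
$$

The exponents are only a convenient way to have $B\to\infty$, $v\sqrt k\to0$ and $\eta v\to0$. We write $\xi$ for the first coordinate of $w$. It is symmetric and atomless.

Define the *profile* of the STE, its average over $\pi$, and the *coarse kernel* by
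$$
\varphi(u)=\sum_l\kappa_l\frac{g'(a_l+u)+g'(a_l-u)}2,\qquad
\psi(\rho)=\mathbb E\,\varphi(\rho|\xi|),\qquad
K(x,x')=\langle\bar x,\bar x'\rangle\,\psi(|x-x'|).
$$
Here $u,\rho>0$, and we set $\psi(0)=\varphi(0+)$. By dominated convergence, $\psi$ is continuous and $\psi(\infty)=\varphi(\infty)$. Hence $\Delta=\psi(0)-\psi(\infty)$ for every $\pi$.

The examples below are all tame. The first five use the quantized ReLU.

| STE | $\Delta$ | $J$ |
|---|---|---|
| ReLU, $g'=\mathbf 1_{(0,\infty)}$ | $(q-1)/2$ | $1/2$ |
| clipped ReLU, $g'=\mathbf 1_{(0,q)}$, or log-tailed ReLU [4, 14] | $q-1/2$ | $1/2$ |
| reverse exponential, $g'=e^{-h/q}\mathbf 1_{(0,\infty)}$ | $\frac12+\sum_{a=1}^{q-1}e^{-a/q}$ | $1/2$ |
| identity, $g'=1$ | $0$ | $0$ |
| $g'=\mathbf 1_{(0,\infty)}+\mathbf 1_{(q,\infty)}$ | $-1/2$ | $1/2$ |
| hard tanh, $g'=\mathbf 1_{[-1,1]}$, with $\sigma=\mathbf 1_{(0,\infty)}$ | $1$ | $0$ |

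Smoothing the second step of the fifth example leaves $\Delta$ unchanged and gives an STE in the monotone class of [14]. In the first, second and last rows, $\varphi$ is nonincreasing and is constant on $(0,1)$.

## 3. Main Results and Outline of Proof

When $\Delta>0$, Section 4 constructs a Gaussian scale mixture $\pi_*$ whose mixing law depends only on $\sigma$ and $g$. For $A\ge1$, let $\pi_A$ be the law of $Aw$ with $w\sim\pi_*$.

**Theorem 3.1 (arbitrary data).** *Let $\Delta>0$ and $\pi=\pi_A$. Then $K$ is positive definite. Given $R,\lambda,T$ and $\delta,\zeta\in(0,1]$, there is $k_0$ such that the following holds for $k\ge k_0$, with probability at least $1-\delta$ over the initialization. For every run and every $f\in\mathcal H_K^n$,*
$$
\frac1T\sum_{t<T}\mathbb E_{P_t}\big[\ell(o^t(x),y)-\ell(f(x),y)\big]\le\frac{\|f\|_K^2}{2\lambda T}+\lambda X^2\varphi(0+)+2\delta+\frac{2\lambda JX^2}{T}\sum_{t'<t<T}(P_t\otimes P_{t'})\big(|x-x'|<\zeta\big).
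$$
*For a tame STE, $k_0$ is bounded by a polynomial in $d,n,X,A,T,\lambda,1/\delta,1/\zeta$. The polynomial depends only on $\sigma$ and $g$.*

The last term counts nearly repeated inputs. It is absent if $g'$ is continuous at the thresholds.

**Corollary 3.2.** *Let $\Delta>0$ and let $\mathcal D$ be any distribution on $\mathbb B_R\times[n]$. If $J>0$, assume that its input marginal is atomless. Train on $\mathcal D$ itself or on one fresh sample per step, and return one of the first $T$ iterates uniformly at random. For all $k\ge k_0(T)$, the following hold on an initialization event of probability at least $1-1/T$. Expectations are over the samples and the returned index.*

*(a) With $A=1$ and $\lambda=T^{-1/2}$, the expected loss tends, as $T\to\infty$, to its infimum over all measurable functions. For the cross-entropy, and for the two-class hinge loss, the expected classification error tends to the Bayes error.*

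*(b) Use the two-class hinge loss. Let the inputs have a bounded density, and let $\mathbb E[y\mid x]$ be $\alpha$-Hölder with $0<\alpha\le1$. With $A=T^{1/(2\alpha+d)}$ and $\lambda=A^{-\alpha}$, the expected error exceeds the Bayes error by $O(T^{-\alpha/(2\alpha+d)})$. For a tame STE, $k_0(T)$ is polynomial in $T$.*

*(c) Use the hinge loss. Let the inputs of class $i$ have norm at least $R_0>0$ and make an angle at most $\vartheta_0$ with a subspace $\mathcal V_i$. Let all principal angles between different subspaces be at least $\vartheta>2\vartheta_0$. With $A=1$ and a suitable $\lambda$, the expected loss is at most*
$$
\frac{C(\sigma,g,R_0,R)}{\sin\vartheta\,\sin(\vartheta-2\vartheta_0)}\sqrt{\frac{\sum_i\dim\mathcal V_i}{T}} .
$$

No classifier based on $T$ samples improves on the rate in (b) uniformly over such distributions [2, Theorem 3.5 with margin exponent zero].

The next theorem fixes the width and lets time run forever.

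**Theorem 3.3 (perfect classification).** *Let $\Delta>J$, use the hinge loss, and let $\lambda\le1/(2X^2\varphi(0+))$. Let $\mathcal S_1,\dots,\mathcal S_n\subset\mathbb B_R$ be disjoint compact sets. Take $\pi=\pi_A$, where $A$ is sufficiently large if $J>0$ and arbitrary if $J=0$. There is $M<\infty$ such that, with probability tending to one as $k\to\infty$, every run supported on $\bigcup_i\mathcal S_i\times\{i\}$ satisfies*
$$
\sum_{t=0}^\infty m_t\le M .
$$
*In particular, the weights converge. The population method has classification error tending to zero. The online method makes at most $M$ updates on any infinite sequence.*

**Theorem 3.4 (converse).** *Assume one of the following:*

*(i) $\Delta\le0$, and $\pi$ is arbitrary;*

*(ii) $\varphi$ is nonincreasing and constant near $0$, and $\mathbb P(|\xi|>u)=o(u^{-2})$, as holds whenever $\pi$ has finite variance.*

*Then there is a two-class distribution with atomless inputs and disjoint compact classes on which the population method fails. For every $\lambda$ and $t$, its hinge loss at step $t$ converges in probability, as $k\to\infty$, to a limit that is at least $1$. In case (ii), the two classes lie on two coordinate axes and form an XOR pattern.*

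*Suppose also that $\Delta<0$ in (i), or that $\Delta>0$ and $\xi$ is unbounded in (ii). Then for each $t\ge1$, with probability tending to one, every point is misclassified.*

Call $\pi$ *universal* if the following holds for every two-class distribution with bounded atomless inputs and every $\delta>0$. For some $\lambda$ and $T$, the population method comes within $\delta$ of the optimal hinge loss in $T$ steps, with probability tending to one as $k\to\infty$. The results above give the criterion of the title:
$$
\textbf{a universal initialization exists if and only if }\ \Delta>0 .
$$

**Remark 1.** The exponent in (ii) is sharp. If $\varphi$ is nonincreasing and $\Delta>0$, then Theorem 3.1 and Corollary 3.2 hold with $\pi_*$ replaced by a Student law with two degrees of freedom, for which $\mathbb P(|\xi|>u)\sim\frac12u^{-2}$. See the end of Section 4.

**Remark 2.** The data in (ii) satisfy the assumptions of [14], and Gaussian weights are allowed. There is no conflict with [14], whose network has no bias. A bias couples even orthogonal classes.

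The proof has three steps.

**Step 1: Average out the shape of the STE.** On a logarithmic scale, mixing over initial scales is a convolution. Convolving a signed measure of total mass $\Delta>0$ with a suitable slowly varying density gives a positive function. This makes $K$ positive definite.

**Step 2: Count threshold crossings.** We show that the network follows the kernel $K$, uniformly over all runs.

**Step 3: Compare with a target function.** For $\Delta>0$ we find good classifiers of controlled norm in $\mathcal H_K$. For the converse we find data on which $K$ raises no margin.

## 4. Scale Decomposition

Let
$$
I(u)=(1+u^2)^{-1/2}=\mathbb E\,e^{-u^2z_1^2/2}.
$$
We consider weights of the form
$$
w=\frac{r\,z}{\sqrt{2S}},\tag{4.1}
$$
where $r>0$, $z$ and $S$ are independent and $S$ is a standard exponential variable.

**Lemma 4.1.** *Let $\Delta>0$. There is a probability density $p>0$ on $\mathbb R$, with $p(s+h)\le e^{|h|/2}p(s)$ for all $s,h$, that has the following property. If $\log r$ has density $p$, then*
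$$
\psi(\rho)=\varphi(\infty)+\int_{\mathbb R}I(e^s\rho)\,\mu(s)\,ds,\qquad\text{where}\quad \tfrac12\Delta p\le\mu\le\tfrac32\Delta p .\tag{4.2}
$$
*For a tame STE one can take $p(s)=\frac\beta2e^{-\beta|s|}$ with any sufficiently small $\beta>0$.*

*Proof.* Since $\varphi$ has bounded variation, there is a finite signed measure $\Phi$ on $\mathbb R$ such that
$$
\varphi(u)=\varphi(\infty)+\Phi\big((\log u,\infty)\big)
$$
outside a countable set. Its total mass is $\Phi(\mathbb R)=\Delta$. By (4.1),
$$
\mathbb P(\rho|\xi|<u\mid r)=\mathbb P\Big(S>\frac{\rho^2r^2z_1^2}{2u^2}\,\Big|\,r\Big)=I(\rho r/u).
$$
As $\xi$ is atomless, Fubini's theorem gives
$$
\psi(\rho)=\varphi(\infty)+\int\mathbb E\,I(\rho re^{-h})\,\Phi(dh).\tag{4.3}
$$
This is the identity in (4.2), with $\mu(s)=\int p(s+h)\,\Phi(dh)$. It remains to choose $p$ so that
$$
\int|p(s+h)-p(s)|\,|\Phi|(dh)\le\tfrac12\Delta\,p(s)\qquad\text{for all }s.\tag{4.4}
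$$

Let $p_0(s)=\frac\beta2e^{-\beta|s|}$ with $\beta\le\frac12$. It satisfies
$$
p(s+h)\le e^{\beta|h|}p(s)\qquad\text{for all }s,h,\tag{4.5}
$$
and (4.5) implies $|p(s+h)-p(s)|\le(e^{\beta|h|}-1)p(s)$. For a tame STE, $|\Phi|$ has exponential tails. Then $\int(e^{\beta|h|}-1)\,d|\Phi|\to0$ as $\beta\to0$, so $p_0$ satisfies (4.4) for small $\beta$.

In general, choose $L$ with $|\Phi|(\{|h|>L\})\le\Delta/16$. Then choose $\beta\le\frac12$ with $(e^{\beta L}-1)|\Phi|(\mathbb R)\le\Delta/4$. The operator
$$
(\mathcal Ap)(s)=\frac8\Delta\int_{|h|>L}p(s+h)\,|\Phi|(dh)
$$
has norm at most $\frac12$ on $L^1$, and it preserves nonnegativity and (4.5). Thus $\sum_{j\ge0}\mathcal A^jp_0$ is integrable and satisfies (4.5), so it is finite everywhere. Let $p$ be its normalization. Then $\mathcal Ap\le p$. Splitting the integral in (4.4) at $|h|=L$ bounds it by $(\frac14+\frac18+\frac1{16})\Delta\,p(s)$. ∎

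We define $\pi_*$ as the law (4.1) with this $p$, using $p_0$ in the tame case. Inserting the Gaussian formula for $I$ into (4.2) gives
$$
\psi(\rho)=\varphi(\infty)+\int_0^\infty e^{-c^2\rho^2/2}\,\nu(dc),\tag{4.6}
$$
where $\nu$ is a positive measure of mass $\Delta$ that charges every open subinterval of $(0,\infty)$. The measure $\nu$ does not depend on $d$. Passing to $\pi_A$ replaces $\mu(s)$ by $\mu(s-\log A)$, and $\nu$ by its image under $c\mapsto Ac$.

Write $K_\nu(x,x')=\int e^{-c^2|x-x'|^2/2}\nu(dc)$. Sums and products of positive definite kernels are positive definite, and $\varphi(\infty)\ge0$. Hence $K$ and $K-K_\nu$ are both positive definite.

If $\varphi$ is nonincreasing, then $\Phi\ge0$, and (4.3) gives (4.6) already for $r\equiv1$. This is the Student law of Remark 1, with $\mathbb P(|\xi|>u)=1-I(1/u)$. The proofs of Theorem 3.1 and Corollary 3.2 use only (4.6) and Proposition 5.1, so they apply to it.

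## 5. Learning Dynamics

Given a run, use its actual residuals to define
$$
F^t(x)=\lambda\sum_{t'<t}\mathbb E_{(x',y')\sim P_{t'}}\big[e_{t'}(x',y')\,K(x,x')\big]\in\mathbb R^n .
$$
Let $\bar o(x)=kv\,\mathbb E\,\sigma(\langle\theta^0,\bar x\rangle)$. This offset is common to all classes, so it affects neither the loss nor the prediction.

**Proposition 5.1.** *Let $\pi$ and the sign of $\Delta$ be arbitrary. Fix $R,\lambda,M>0$ and $\delta,\zeta\in(0,1]$. There is $k_0$ such that, for $k\ge k_0$, the following holds with probability at least $1-\delta$. For every run, every $t$ with $\sum_{t'<t}m_{t'}\le M$, every $i\in[n]$ and every $x\in\mathbb B_R$,*
$$
|o_i^t(x)-\bar o(x)-F_i^t(x)|\le\delta+\lambda J\sum_{t'<t}\mathbb E_{P_{t'}}\Big[|e_{t',i}|\,|\langle\bar x,\bar x'\rangle|\,\mathbf 1\{|x-x'|<\zeta\}\Big].\tag{5.1}
$$
*Suppose the STE is tame, and $\pi$ is the dilation by $A\ge1$ of a fixed law for which $\log|\xi|$ has a bounded density and exponential tails. Then $k_0$ is polynomial in $d,n,X,A,M,\lambda,1/\delta,1/\zeta$.*

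The last hypothesis holds for (4.1) when $r\equiv1$ or $\log r$ has density $p_0$. Indeed, $\log|\xi|$ is then a sum of independent variables with exponential tails, and the summand $\log|z_1|$ has a bounded density.

We use three standard facts about the Rademacher average $\operatorname{Rad}(\mathcal F)=\mathbb E\sup_{f\in\mathcal F}|\frac1k\sum_j\epsilon_jf(\theta_j)|$, where the $\theta_j$ are i.i.d. and the $\epsilon_j$ are independent random signs.

- The expected supremum over $\mathcal F$ of the deviation between empirical and true means is at most $2\operatorname{Rad}(\mathcal F)$ [19, Section 8.3].
- Indicators of a class of VC dimension $D$ have $\operatorname{Rad}\le C\sqrt{D/k}$ [19, proof of Theorem 8.3.23].
- For Lipschitz $\chi$, $\operatorname{Rad}(\chi\circ\mathcal F)\le2\operatorname{Lip}(\chi)\operatorname{Rad}(\mathcal F)+|\chi(0)|/\sqrt k$ [13, Theorem 4.12].

*Proof of Proposition 5.1.* Fix a class $i$ and a threshold $a=a_l$. Write
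$$
g'(h)=g_0(h)+\Gamma\operatorname{sgn}(h-a),
$$
where $\Gamma$ is half the jump of $g'$ at $a$, the function $g_0$ is continuous at $a$, and $\operatorname{sgn}0$ is a suitable number in $[-1,1]$. Let $N$ be the Stieltjes measure of the variation function of $g_0$. Then $|g_0(h)-g_0(h')|\le N([h,h'])$ for $h\le h'$, and $N(\{a\})=0$.

Choose $G\ge1$ that bounds both $\sup|g_0|+|\Gamma|$ and $N(\mathbb R)+2|\Gamma|$ for every threshold. Put
$$
\varepsilon=\eta vGX^2M=2\lambda GX^2Mk^{-1/8},\qquad\tau=k^{-1/8}.
$$
Take $k$ so large that $\varepsilon\le1/16$ and $B\ge2|a|+6\varepsilon$. By (2.1), up to time $t$ every pre-activation on $\mathbb B_R$ stays within $\varepsilon$ of its initial value.

*Freezing the STE.* For $u\in\mathbb R^d$ define
$$
\begin{aligned}
U_u(w)&=g_0(a+\langle w,u\rangle)+\Gamma\operatorname{sgn}\langle w,u\rangle\,\mathbf 1\{|u|\ge\zeta\},\\
V_u(w)&=N\big(a+\langle w,u\rangle+[-2\varepsilon,2\varepsilon]\big)+|\Gamma|\mathbf 1\{|u|<\zeta\}+2|\Gamma|\mathbf 1\{|u|\ge\zeta,\ |\langle w,u\rangle|\le2\varepsilon\}.
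\end{aligned}
$$
Both are bounded by $G$, and
$$
|g'(h)-U_u(w)|\le V_u(w)\qquad\text{whenever }|h-a-\langle w,u\rangle|\le2\varepsilon .\tag{5.2}
$$
The sign term has mean zero. Hence, summing over thresholds,
$$
\sum_l\kappa_l\,\mathbb EU_u=\psi(|u|)\qquad\text{for all }u,\text{ including }u=0.\tag{5.3}
$$

The first term of $V_u$ has mean $\int\mathbb P\big(\big||u|\xi-(h-a)\big|\le2\varepsilon\big)N(dh)$. For $|h-a|>\sqrt\varepsilon$, the event is empty if $u=0$, and otherwise it confines $\log|\xi|$ to an interval of length $8\sqrt\varepsilon$. Let $Q$ be the supremum of the probability that $\log|\xi|$ lies in an interval of that length. Then, uniformly in $u$,
$$
\mathbb EV_u\le\omega+|\Gamma|\mathbf 1\{|u|<\zeta\},\qquad
\omega=N([a-\sqrt\varepsilon,a+\sqrt\varepsilon])+GQ+G\,\mathbb P(|\xi|\le2\varepsilon/\zeta).\tag{5.4}
$$
Since $\xi$ is atomless and $N(\{a\})=0$, we have $\omega\to0$ as $k\to\infty$.

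*Bracketing the crossings.* Fix a run, $t$ and $x$. Let $\Lambda$ be the image of the signed measure $\sum_{t'<t}e_{t',i}\langle\bar x,\bar x'\rangle P_{t'}$ under $(x',y')\mapsto x'-x$. Define $\Lambda'$ in the same way, with absolute values of the densities. Both have total variation at most $X^2M$. Therefore
$$
U(w)=\eta v\int U_u(w)\,\Lambda(du),\qquad V(w)=\eta v\int V_u(w)\,\Lambda'(du)
$$
are bounded by $\varepsilon$.

Consider a neuron of class $i$ with initial weight $w$. Let $h$ and $h^t$ be its pre-activations at $x$ at times $0$ and $t$. If $|h-a|\le\varepsilon$, then each $\langle\theta^{t'},\bar x'\rangle$ with $t'<t$ is within $2\varepsilon$ of $a+\langle w,x'-x\rangle$. So (2.1) and (5.2) give $|h^t-h-U|\le V$. If $|h-a|>\varepsilon$, then $h$, $h^t$ and $h+U$ lie on the same side of $a$. In both cases,
$$
\mathbf 1\{h+U-V>a\}\le\mathbf 1\{h^t>a\}\le\mathbf 1\{h+U+V>a\}.\tag{5.5}
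$$

*A uniform law of large numbers.* Take ramps $\chi_\pm$ of slope $1/(\tau\varepsilon)$ with
$$
\mathbf 1_{(\tau\varepsilon,\infty)}\le\chi_-\le\mathbf 1_{(0,\infty)}\le\chi_+\le\mathbf 1_{(-\tau\varepsilon,\infty)} .
$$
Consider the functions $\chi_\pm(h-a+U\pm V)$ of the initial parameter $\theta$. Let $Z$ be the supremum of the deviation between their mean over the $k$ neurons and their expectation. The supremum runs over both signs, all $x\in\mathbb B_R$, all signed $\Lambda$ and all positive $\Lambda'$ of total variation at most $X^2M$. This family is deterministic, so it covers runs that depend on the initialization. (It is jointly measurable with a standard Borel index set, so $Z$ is universally measurable.)

Clipping $h-a$ to $[-3\varepsilon,3\varepsilon]$ does not change these functions. The clipped term is a function of a linear form in $\theta$, with supremum and variation $O(\varepsilon)$. So are $U_u$ and $V_u$, with supremum and variation $O(G)$. By the Jordan decomposition and the layer-cake formula, each such function is a signed mixture of half-space indicators, where we count the whole space as a half-space. The argument of $\chi_\pm$ is thus a mixture of this kind with total weight $O(\varepsilon)$.

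Taking signed mixtures of total weight one does not increase $\operatorname{Rad}$, and half-spaces in $\mathbb R^{d+1}$ have VC dimension $d+2$. The three facts above give
$$
\mathbb EZ\le\frac C\tau\sqrt{\frac dk},\qquad\text{so}\qquad kv\,\mathbb EZ\le C\sqrt d\,k^{-1/8}.\tag{5.6}
$$

*The mean.* Given $w$, the variable $h$ is uniform on an interval of length $2B$. For a shift $|c|\le3\varepsilon$, the difference $\mathbb P(h+c>a\mid w)-\mathbb P(h>a\mid w)$ lies between $0$ and $c/(2B)$. It equals $c/(2B)$ if $|\langle w,x\rangle|\le B/2$. We apply this with $c=U\pm(V+\tau\varepsilon)$, holding $\Lambda$ and $\Lambda'$ fixed. With (5.5), it gives
$$
\Big|\frac1k\sum_j\mathbf 1\{h_j^t>a\}-\mathbb P(h>a)-\frac{\mathbb EU}{2B}\Big|\le Z+\frac{\mathbb EV+\tau\varepsilon+3\varepsilon\,\mathbb P(2R|\xi|>B)}{2B}.
$$

Multiply by $kv\kappa_l$ and sum over $l$. By (5.3) and $\eta kv^2=2B\lambda$, the terms with $\mathbb EU$ add up to $F_i^t(x)$. By (5.4), the error is at most the $J$-term of (5.1) plus
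$$
\sum_l\kappa_l\Big[kvZ+\lambda X^2M\big(\omega+G\tau+3G\,\mathbb P(2R|\xi|>B)\big)\Big].
$$
By (5.6) and Markov's inequality, for large $k$ this is at most $\delta$ for all $n$ classes, with probability at least $1-\delta$.

Under the last hypothesis of the proposition, $\omega\le C(\varepsilon/\zeta)^c$ and $\mathbb P(2R|\xi|>B)\le C(AR/B)^c$ for some $c,C>0$. This gives the polynomial bound. ∎

## 6. Kernel Properties

We use the inclusion theorem of [1]: if $c>0$ and both $K'$ and $K-cK'$ are positive definite, then $\mathcal H_{K'}\subset\mathcal H_K$ and $\|f\|_K^2\le\|f\|_{K'}^2/c$. In particular, under (4.6), norm bounds for $K_\nu$ also hold for $K$.

**Lemma 6.1.** *Let $\nu$ be a finite positive measure that charges every open subinterval of $(0,\infty)$.*

*(a) For a bounded, compactly supported measurable function $u$ and $\gamma>0$, the function $u_\gamma(x)=\mathbb E\,u(x+\gamma z)$ satisfies*
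$$
\|u_\gamma\|^2_{K_\nu}\le\frac{C_d\,\gamma^{-d}\,\|u\|_{L^2}^2}{\nu([1/\gamma,2/\gamma])}.
$$
*Consequently $\mathcal H_{K_\nu}$ is dense in $C(\mathbb B_R)$.*

*(b) For an orthogonal projection $\Pi$, the function $f_\Pi(x)=\int c^2e^{-c^2|x|^2/2}|\Pi x|^2\,\nu(dc)$ satisfies $\|f_\Pi\|_{K_\nu}^2\le2\,\nu((0,\infty))\operatorname{rank}\Pi$.*

*Proof.* (a) We have $K_\nu(x,x')=\int e^{i\langle\omega,x-x'\rangle}W(\omega)\,d\omega$, where
$$
W(\omega)=\int(2\pi c^2)^{-d/2}e^{-|\omega|^2/(2c^2)}\nu(dc)\ge\nu([1/\gamma,2/\gamma])\Big(\frac{\gamma^2}{8\pi}\Big)^{d/2}e^{-\gamma^2|\omega|^2/2}.
$$
The squared norm of $u_\gamma$ is $(2\pi)^{-2d}\int|\hat u|^2e^{-\gamma^2|\omega|^2}W^{-1}d\omega$. Plancherel's theorem gives the bound. For continuous $u$, we have $u_\gamma\to u$ uniformly as $\gamma\to0$, which proves density.

(b) Write
$$
e^{-c^2|x-x'|^2/2}=e^{-c^2|x|^2/2}\,e^{-c^2|x'|^2/2}\sum_{j\ge0}\frac{c^{2j}\langle x,x'\rangle^j}{j!}.
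$$
Every term is positive definite. After integration against $\nu$, the term $j=2$ has the feature map $x\mapsto 2^{-1/2}c^2e^{-c^2|x|^2/2}xx^\top$ into matrix-valued $L^2(\nu)$. The function $f_\Pi$ is the inner product of this feature with the constant $\sqrt2\,\Pi$. ∎

For a two-class distribution $\mathcal D$ with labels $\pm1$, define
$$
\Theta(x,y)=y\,\mathbb E_{(x',y')\sim\mathcal D}\big[y'K(x,x')\big].
$$
Up to the factor $2\lambda$, this is the predicted change in the margin of $(x,y)$ during a step in which every sample violates its margin.

**Lemma 6.2.** *Under (i) or (ii) of Theorem 3.4, there is a distribution of the kind described there with $\Theta\le0$ on its support. Under the additional hypotheses of that theorem, one can arrange $\Theta<0$ on the support.*

*Proof.* Let $\Psi=\psi(0)-\psi$. By an *XOR distribution* we mean two equally likely classes, uniform on the points of the first and of the second coordinate axis whose norm lies in a given compact subinterval of $(0,\infty)$. It satisfies $\mathbb E[y'\bar x']=0$. So $\Theta=0$ whenever $\Psi$ vanishes at all distances within the support.

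*Case (i).* If $\Psi\equiv0$, take any XOR distribution. Otherwise fix $\rho$ with $\Psi(\rho)\ne0$. Such a $\rho$ exists whenever $\Delta<0$, since $\Psi(\infty)=\Delta$. We first find finitely many labeled points with
$$
y_i\sum_jy_j\,\psi(|x_i-x_j|)<0\qquad\text{for every }i.\tag{6.1}
$$

If $\Psi(\rho)<0$, take two points at distance $\rho$ with opposite labels. Each sum equals $\Psi(\rho)$.

If $\Psi(\rho)>0$, take the vertices of a $\rho\times L$ rectangle, with one class on each side of length $\rho$. As $L\to\infty$, each sum satisfies
$$
\psi(0)+\psi(\rho)-\psi(L)-\psi\big(\sqrt{L^2+\rho^2}\big)\longrightarrow2\Delta-\Psi(\rho)<0 .
$$

Now translate the points by a vector $u$. As $|u|\to\infty$, we have $\langle\bar x_i,\bar x_j\rangle/|u|^2\to1$. So for large $|u|$, (6.1) holds with $K(x_i,x_j)$ in place of $\psi(|x_i-x_j|)$. Replace the points by uniform distributions of equal mass on small balls. By continuity of $K$, we have $\Theta<0$ on the support.

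*Case (ii).* Let $\varphi$ be constant on $(0,u_0)$. Then
$$
0\le\Psi(\rho)\le\Delta\,\mathbb P(\rho|\xi|\ge u_0)=o(\rho^2)\qquad(\rho\to0).\tag{6.2}
$$
If $\Psi=0$ on $(0,2)$, take an XOR distribution in $\mathbb B_{1/2}$. Otherwise fix $\rho_0<2$ with $\Psi(\rho_0)>0$. This is always possible if $\Delta>0$ and $\xi$ is unbounded.

Put $\rho_j=2^{-j/2}\rho_0$. Give equal mass to the four points of norm $\rho_j/2$ on the two axes, labeled by their axis. At each of them,
$$
\begin{aligned}
4\Theta&=(1+\rho_j^2/4)\,\psi(0)+(1-\rho_j^2/4)\,\psi(\rho_j)-2\psi(\rho_{j+1})\\
&=2\Psi(\rho_{j+1})-(1-\rho_j^2/4)\,\Psi(\rho_j).
\end{aligned}
$$
If this were nonnegative for all $j$, then
$$
\frac{\Psi(\rho_j)}{\rho_j^2}\ge\frac{\Psi(\rho_0)}{\rho_0^2}\prod_{i\ge0}\Big(1-\frac{\rho_i^2}4\Big)>0\qquad\text{for all }j,
$$
contradicting (6.2). Hence $\Theta<0$ for some $j$. By continuity, this persists when the four points are thickened to short segments along the axes. ∎

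## 7. Proof of Main Results

*Proof of Theorem 3.1.* Positive definiteness was shown in Section 4. We have $F^0=0$ and $F^{t+1}=F^t+\lambda\mathbb E_{P_t}[e_tK(\cdot,x)]$. Also $|e_t|^2\le2|e_t|_\infty^2$ and $K(x,x)\le X^2\varphi(0+)$. The reproducing property gives
$$
\|F^{t+1}-f\|_K^2\le\|F^t-f\|_K^2-2\lambda\,\mathbb E_{P_t}\langle e_t,f(x)-F^t(x)\rangle+2\lambda^2X^2\varphi(0+)\,m_t^2 .\tag{7.1}
$$
By convexity of the loss and $\sum_ie_{t,i}=0$,
$$
\ell(o^t,y)-\ell(f,y)\le\langle e_t,f-o^t\rangle\le\langle e_t,f-F^t\rangle+2\max_i|o_i^t-\bar o-F_i^t| .
$$
Integrate against $P_t$ and average over $t<T$. The first term telescopes by (7.1). Proposition 5.1 with $M=T$ bounds the second. ∎

*Proof of Corollary 3.2.* Write $\mathcal L(f)=\mathbb E_{\mathcal D}\,\ell(f(x),y)$. For both training modes, the last term in Theorem 3.1 has expectation at most
$$
\lambda JX^2T\,(\mathcal D\otimes\mathcal D)(|x-x'|<\zeta).
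$$
This is zero if $J=0$, and it tends to zero with $\zeta$ for atomless inputs. Choose $\zeta$ so that it is at most $1/T$. For a bounded density, $1/\zeta$ can be polynomial in $T$. Take $\delta=1/T$. A fresh sample is independent of $o^t$, so the returned network $o$ satisfies
$$
\mathbb E\,\mathcal L(o)\le\mathcal L(f)+\frac{\|f\|_K^2}{2\lambda T}+\lambda X^2\varphi(0+)+\frac3T\qquad\text{for all }f\in\mathcal H_K^n.\tag{7.2}
$$

(a) The infimum of $\mathcal L$ over measurable functions is approached by bounded ones, as one sees by replacing $f$ with $f\mathbf 1\{|f|\le L\}$. The loss is Lipschitz, and $\mathcal H_K$ is dense in $L^1$ of the input marginal by Lemma 6.1(a). So the infimum over $\mathcal H_K^n$ is the same, and (7.2) gives convergence of the loss.

For the two-class hinge loss, the excess classification error is at most the excess loss [23]. For the cross-entropy, the excess loss is the mean Kullback–Leibler divergence between the true and predicted label laws, and Pinsker's inequality applies.

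(b) Extend $\bar y(x)=\mathbb E[y\mid x]$ to $\mathbb R^d$ with the same Hölder constant $L$. Put $\gamma=1/A$, $u=\operatorname{sign}(\bar y)\mathbf 1_{\mathbb B_{R+1}}$ and $f=(u_\gamma,0)$. Since $|u_\gamma|\le1$, we have $\mathcal L(f)=1-\mathbb E[\bar yu_\gamma]$. The optimal loss is $1-\mathbb E|\bar y|$.

For an input $x$,
$$
|\bar y(x)|-\bar y(x)\,u(x+\gamma z)\le(2L+1)(\gamma|z|)^\alpha .
$$
Indeed, if $x+\gamma z\notin\mathbb B_{R+1}$, then $\gamma|z|>1$ and the left side is at most $1$. Otherwise the left side vanishes unless the sign of $\bar y$ differs at the two points, in which case $|\bar y(x)|\le L(\gamma|z|)^\alpha$.

Thus $f$ has excess loss $O(\gamma^\alpha)$. For $\pi_A$, the mass $\nu([1/\gamma,2/\gamma])$ does not depend on $A$, so Lemma 6.1(a) gives $\|f\|_K^2=O(\gamma^{-d})$. With $\lambda=\gamma^\alpha$ and $T=\gamma^{-2\alpha-d}$, every excess term in (7.2) is $O(\gamma^\alpha)$.

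(c) Let $\Pi_i$ be the projection onto $\mathcal V_i$. An input $x$ of class $i$ makes an angle at least $\vartheta-\vartheta_0$ with $\mathcal V_j$ for $j\ne i$. Hence
$$
|\Pi_ix|^2-|\Pi_jx|^2\ge R_0^2\big(\cos^2\vartheta_0-\cos^2(\vartheta-\vartheta_0)\big)=R_0^2\sin\vartheta\,\sin(\vartheta-2\vartheta_0).
$$
So $(f_{\Pi_1},\dots,f_{\Pi_n})$ has margin at least this number times $\int c^2e^{-c^2R^2/2}\nu(dc)$. Dividing by that margin gives a function $f$ of zero loss. Bound its norm by Lemma 6.1(b), and optimize $\lambda$ in (7.2). ∎

*Proof of Theorem 3.3.* The difficulty is the $J$-term of (5.1), which need not be small over an infinite run. We reserve the fine scales of the kernel to absorb it, and let the coarse scales do the learning.

Let $\gamma\in(0,1]$ be a lower bound on the distances between the classes. Lemma 6.1(a) applies to the kernel
$$
K_\circ(x,x')=\int_0^1I(e^s|x-x'|)\,ds .
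$$
So there is $f\in\mathcal H_{K_\circ}^n$ with $f_i-f_j\ge4$ on $\mathcal S_i$ for all $j\ne i$.

Put $p_*=p(-\log A)$ and $\mu_A(s)=\mu(s-\log A)$. By Lemma 4.1,
$$
\tfrac12\Delta p_*e^{-|s|/2}\le\mu_A(s)\le\tfrac32\Delta p_*e^{|s|/2}.
$$
For $L\ge1$, split $\psi=\psi_1+\psi_2$ with $\psi_2(\rho)=\int_L^\infty I(e^s\rho)\mu_A(s)\,ds$. The function $\psi_2$ is nonnegative, continuous and nonincreasing. Split $K=K_1+K_2$ and $F^t=F^{t,1}+F^{t,2}$ accordingly.

The kernel $K_1-\frac14\Delta p_*K_\circ$ is positive definite, and $I(u)\le1/u$. Therefore
$$
\|f\|_{K_1}^2\le\frac{C_1}{p_*},\qquad\psi_2(\gamma)\le\frac{3\Delta p_*}{\gamma}e^{-L/2},\qquad\text{where } C_1=\frac{4\|f\|_{K_\circ}^2}{\Delta}.
$$
Set $M=C_1/(\lambda p_*)$. The factor $p_*$ cancels in the resulting bound on $M\psi_2(\gamma)$. So we can fix $L$, independently of $A$, such that
$$
2\lambda MX^2\psi_2(\gamma)\le1.\tag{7.3}
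$$
As $A\to\infty$, we have $\psi_2(0)=\int_{L-\log A}^\infty\mu\to\Delta>J$. So for large $A$ there is $\zeta\in(0,\gamma]$ with $\psi_2(\zeta)\ge J$. If $J=0$, this holds for every $A$.

Work on the event of Proposition 5.1, with these $M$ and $\zeta$ and any $\delta\le\frac12$. We show by induction that $\sum_{t'<t}m_{t'}\le M$ for all $t$. Suppose it holds for $t$, and let $(x,y)$ violate its margin at time $t$. Write $\rho=|x-x'|$. By (5.1),
$$
\begin{aligned}
1>\langle e_t,o^t(x)\rangle\ge{}&\langle e_t,F^{t,1}(x)\rangle-2\delta\\
&+\lambda\sum_{t'<t}\mathbb E_{P_{t'}}\sum_i\Big[e_{t,i}e_{t',i}\langle\bar x,\bar x'\rangle\,\psi_2(\rho)-J\,\big|e_{t,i}e_{t',i}\langle\bar x,\bar x'\rangle\big|\,\mathbf 1\{\rho<\zeta\}\Big].
\end{aligned}
$$

If $\rho<\gamma$, the two samples have the same label, so $e_{t,i}e_{t',i}\ge0$ for every $i$. Also $\langle\bar x,\bar x'\rangle\ge1-\rho^2/4>0$. By the choice of $\zeta$, these pairs contribute a nonnegative amount. By (7.3), the pairs with $\rho\ge\gamma$ contribute at least $-1$ in total.

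Hence $\langle e_t,F^{t,1}(x)\rangle\le3$, whereas $\langle e_t,f(x)\rangle\ge4$. Inequality (7.1) also holds for $K_1$, since $\psi_1(0)\le\varphi(0+)$. With the bound on $\lambda$, it gives
$$
\|F^{t+1,1}-f\|_{K_1}^2\le\|F^{t,1}-f\|_{K_1}^2-\lambda m_t .
$$
The same holds at all earlier times. Summing gives $\sum_{t'\le t}m_{t'}\le\|f\|_{K_1}^2/\lambda\le M$, which closes the induction.

Finally, $|\theta_{ij}^{t+1}-\theta_{ij}^t|\le\eta vX\sup|g'|\,m_t$ is summable, so the weights converge. In online training $m_t\in\{0,1\}$, and an update occurs only when $m_t=1$. ∎

*Proof of Theorem 3.4.* Take $\mathcal D$ from Lemma 6.2, and fix $\lambda$, $T$ and $\delta'\in(0,1)$. The input marginal is atomless and compactly supported, so $\sup_x\mathcal D(|x'-x|<\zeta)\to0$ as $\zeta\to0$. Apply Proposition 5.1 with $M=T$ and small $\delta,\zeta$. With probability tending to one,
$$
\big|(o_1^t-o_2^t)(x)-(F_1^t-F_2^t)(x)\big|\le\delta'\qquad\text{for all }t\le T\text{ and }x\in\mathbb B_R .
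$$

Suppose that all samples violate their margins at all times before $t$. Then each earlier residual equals $y'\,(1,-1)$, so
$$
y\,(F_1^t-F_2^t)(x)=2\lambda t\,\Theta(x,y)\le0 .
$$
Every margin at time $t$ is therefore at most $\delta'<1$. By induction, this holds for all $t\le T$.

The margins thus converge in probability to $2\lambda t\,\Theta$, uniformly on the support. The loss converges to $1-2\lambda t\,\mathbb E\Theta\ge1$. If $\Theta<0$ on the compact support, then for $t\ge1$ all margins are negative with probability tending to one. ∎

## 8. Summary

For wide two-layer networks with a frozen output layer, the sign of $\Delta$ decides whether an STE can learn every classification problem from one isotropic initialization. Monotonicity alone is not sufficient. When $\Delta>0$, a mixture of initial scales compensates for the rest of the shape of the STE. This yields Bayes consistency and minimax rates, and, when $\Delta>J$, perfect classification of separated classes with convergent weights.

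These results concern the kernel regime, and we have not optimized the widths. The converse concerns a fixed initial law and a fixed number of steps as the width grows. It does not exclude an initialization tuned to a particular distribution, or a recovery after the network leaves that regime. We do not know whether Theorem 3.3 holds for $0<\Delta\le J$, or what replaces $\Delta$ when there are several hidden layers.
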